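# Least-squares model averaging under arbitrary designs: universal minimaxity and the sharp price of selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare least-squares model averaging (MA) and model selection (MS) with the best possible estimator in Gaussian linear regression, with no condition on the design. The coefficients may range over any class that is closed under shrinking coordinates and changing their signs. For every design and every such class, a data-driven average of full-sample subset regressions attains the minimax prediction risk within a factor of three. No such result holds for selection. Over designs of rank $r$, the largest inefficiency of the best selection rule is of exact order $r^{1/4}$, and it occurs under ordinary equicorrelation. Averaging $t$ nested models chosen from the data reduces the inefficiency to $O(1+r^{1/4}/t)$. We also determine the largest inefficiencies of the two customary benchmarks. They are of exact order $r^{1/2}$ for the selection oracle and $r^{1/3}$ for the all-subset averaging oracle. Data-driven weights can therefore outperform the optimal fixed weights by a polynomial factor.

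## 1 Introduction

A regression with $p$ predictors offers $2^p$ least-squares fits. Model selection (MS) reports one of them, and model averaging (MA) reports a convex combination. Most of the theory of MA measures a procedure against the averaging oracle, that is, the best nonrandom weights for the true regression function. This is the target of asymptotic optimality (Hansen, 2007; Peng et al., 2025) and of convex aggregation (Bellec, 2018; Peng, 2026). Under orthogonal designs, Peng (2025) showed that tracking the all-subset oracle costs a factor of order $\log p$.

The benefit of averaging has accordingly been studied by comparing oracles. For nested candidates, the averaging oracle improves on the selection oracle by at most a constant factor (Peng and Yang, 2022; Xu and Zhang, 2025). Cui and Yang (2026) proved that the sharp factor is two, and that non-nested candidates can improve the order of the risk. They also proposed building the candidates from data. Their all-subset guarantee for that procedure assumes orthogonality and refers to a subsample. They left open the treatment of general correlation, full-sample benchmarks and factor-structured designs.

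A comparison of oracles does not show whether either method is close to the best that the data allow. We therefore use the minimax risk over all estimators as the benchmark. For orthogonal designs, its behavior on solid orthosymmetric classes is classical (Donoho et al., 1990). For general designs, averages of subset regressions attain the minimax rates over $\ell_q$-balls, $0\le q\le1$ (Rigollet and Tsybakov, 2011; Wang et al., 2014), but the matching lower bounds require conditions on the design. Guarantees for each individual design are known up to logarithmic factors, for other estimators and particular classes (Zhang, 2013; Juditsky and Nemirovski, 2018). We ask three questions.

*$Q_1$: How much is lost by restricting attention to averages of subset regressions, when the design is arbitrary?*

*$Q_2$: How much more is lost by selecting one model, or by averaging only a few?*

*$Q_3$: Do the selection and averaging oracles describe what data-driven procedures can achieve?*

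For $Q_1$, the loss is at most a factor of three (Theorem 4.1). This holds for all $n$ and $p$, every design and every solid orthosymmetric class, with all candidates fitted on the full sample.

For $Q_2$, let $r$ be the rank of the design and $k$ the minimax risk in units of $\sigma^2/n$. The best selection rule loses a factor of order at most $(r/k)^{1/4}$, and factor designs attain this order (Theorem 4.2). This identifies the largest minimax advantage that averaging can have over selection. About $(r/k)^{1/4}$ nested models recover the advantage, provided that their ordering is chosen from the data.

For $Q_3$, the answer is negative (Theorem 4.3). Both oracles can be polynomially worse than a data-driven average. The table collects the results for $1\le k\le r$, and every order in it is sharp.

| Procedure or benchmark | Largest ratio to the minimax risk |
|---|---|
| Selection oracle | $(r/k)^{1/2}$ |
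| All-subset averaging oracle | $(r/k)^{1/3}$ |
| Best data-driven selection | $(r/k)^{1/4}$ |
| Best data-driven averaging | at most $3$ |

Two earlier ideas are central to the proofs. Leamer and Chamberlain (1976) represented ridge estimators with diagonal penalties as averages of subset regressions. Kur et al. (2023) showed that the variance of convex-constrained least squares is at most of minimax order. We connect them through a constrained fit that is both an average of subset regressions and exactly unbiased.

Section 2 fixes the notation, and Section 3 develops this connection. Section 4 states the main results. Section 5 treats computation and adaptation, and Section 6 concludes. All proofs are in the Supplementary Material at the end.

## 2 Problem set-up

We observe
$$Y=\mu+\epsilon,\qquad \mu=X\beta,\qquad \epsilon\sim N(0,\sigma^2I_n).$$
The design $X$ is any fixed $n\times p$ matrix, with columns $x_1,\dots,x_p$ and rank $r\ge1$. We measure prediction risk in units of $\sigma^2/n$. Thus we set $\sigma=1$ and write
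$$R(\hat\mu,\beta)=E\|\hat\mu-X\beta\|^2.$$
The letters $C$ and $c$ denote positive universal constants.

Define the box $B(\beta)=\{\theta:|\theta_j|\le|\beta_j|\text{ for all }j\}$. A class $\Theta\subseteq\mathbb R^p$ is *solid orthosymmetric* if $B(\beta)\subseteq\Theta$ whenever $\beta\in\Theta$. Examples include sparse and group-sparse vectors, weighted and weak $\ell_q$-balls, and classes defined by a bound on the decay of the coefficients. Arbitrary unions and intersections of such classes are also allowed.

The minimax risk is
$$\mathcal M(\Theta)=\inf_{\hat\mu}\sup_{\beta\in\Theta}R(\hat\mu,\beta),$$
where the infimum runs over all estimators. We abbreviate $k=\mathcal M(\Theta)$ and $m(\beta)=\mathcal M\{B(\beta)\}$. For a solid orthosymmetric class, $m(\beta)\le k\le r$ for every $\beta\in\Theta$. We exclude the trivial case $k=0$.

For $S\subseteq\{1,\dots,p\}$, let $P_S$ be the projection onto the span of $\{x_j:j\in S\}$. The empty model is allowed, with $P_\varnothing=0$. We use three sets of fitted values:

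- $\mathcal K(Y)$ is the convex hull of all the fits $P_SY$.
- $\mathcal N_t(Y)$ consists of the convex combinations of $P_{S_1}Y,\dots,P_{S_t}Y$, over all chains $S_1\subseteq\dots\subseteq S_t$.
- $\mathcal N(Y)=\bigcup_t\mathcal N_t(Y)$.

Let $\mathcal M_{\rm MA}(\Theta)$, $\mathcal M_t(\Theta)$ and $\mathcal M_{\rm N}(\Theta)$ be the minimax risks among estimators with values in these three sets. Then $\mathcal M_{\rm MS}=\mathcal M_1$ is the risk of the best data-driven selection rule. It covers information criteria, cross-validation and least-squares refitting after any screening method.

Finally, the oracle risk with at most $t$ candidates is
$$R_t^*(\beta)=\min_w\big[\|\{I-P(w)\}\mu\|^2+\operatorname{tr}P(w)^2\big],\qquad P(w)=\sum_Sw_SP_S.$$
The minimum runs over nonrandom probability vectors with at most $t$ nonzero entries, and the models need not be nested. Thus $R_1^*$ is the risk of the selection oracle, and $R_\infty^*$ is that of the all-subset averaging oracle.

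## 3 Constrained fits and data-dependent nested paths

Suppose that $\theta$ minimizes $\|Y-X\theta\|$ over a product of compact intervals, each containing zero. Moving any coordinate toward zero is feasible, so
$$\theta_j\,x_j^T(Y-X\theta)\ge0\qquad\text{for all }j.\tag{1}$$
Algorithm 1 turns any vector satisfying (1) into a nested collection with averaging weights. It runs the geometry of least angle regression (Efron et al., 2004) in reverse. Averaging along data-dependent solution paths has also been studied by Feng and Liu (2020).

> **Algorithm 1: Construction of the nested path.** Start from $\theta$ satisfying (1), and set $a=1$.
>
> 1. Let $S=\operatorname{supp}(\theta)$. If $X\theta=P_SY$, give $S$ the weight $a$ and stop.
> 2. Choose $\delta$ supported on $S$ with $X\delta=P_SY-X\theta$. Let $s>0$ be the first value at which a coordinate of $\theta-s\delta$ in $S$ vanishes.
> 3. Give $S$ the weight $as/(1+s)$. Replace $a$ by $a/(1+s)$ and $\theta$ by $\theta-s\delta$, and return to step 1.

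**Proposition 1 (Nested representation).**

*(i) If $\theta$ satisfies (1), Algorithm 1 terminates and expresses $X\theta$ as an element of $\mathcal N(Y)$.*

*(ii) For every $\nu\in\mathcal N(Y)$ and $t\ge1$, there is $\bar\nu\in\mathcal N_t(Y)$ with*
$$\|\nu-\bar\nu\|^2\le\frac{\pi^2}{t^2}\langle\nu,Y-\nu\rangle .$$

Now consider the translated box $\beta+B(\beta)$. It has a corner at the origin, so its least-squares fit is a nested average. It is centered at the truth, so that fit is unbiased. The fit equals $\mu+z_\beta(\epsilon)$, where $z_\beta$ denotes Euclidean projection onto $XB(\beta)$.

**Proposition 2 (An unbiased average).** *For every $X$ and $\beta$,*
$$\mu+z_\beta(\epsilon)\in\mathcal N(Y),\qquad E\|z_\beta(\epsilon)\|^2\le2m(\beta).$$

This average depends on $\beta$ and is not an estimator. Its role is to show that the observable set $\mathcal N(Y)$ passes close to $\mu$.

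## 4 Minimax improvement of MA over MS

### 4.1 Universal minimaxity of averaging

**Theorem 4.1 (Averaging is minimax within a factor of three).** *Let $X$ be arbitrary. Let $\tilde\mu$ be any estimator, and let $\hat\mu$ be its Euclidean projection onto $\mathcal K(Y)$. Then*
$$R(\hat\mu,\beta)\le R(\tilde\mu,\beta)+2m(\beta)\qquad\text{for every }\beta\in\mathbb R^p.\tag{2}$$
*Every solid orthosymmetric class satisfies*
$$\mathcal M_{\rm MA}(\Theta)\le3\,\mathcal M(\Theta),\qquad \mathcal M_{\rm N}(\Theta)\le12\,\mathcal M(\Theta).$$

The projection uses neither $\Theta$ nor $\sigma$, so it preserves adaptivity. If $\tilde\mu$ is within a factor $a$ of minimax on each member of a family of such classes, then $\hat\mu$ is within a factor $a+2$ on each of them. Some restriction on the class is needed. A single nonzero mean vector, for instance, has minimax risk zero, which averages of subset regressions cannot reproduce.

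### 4.2 Selection and small candidate collections

**Theorem 4.2 (The price of selection).**

*(i) For every design, every solid orthosymmetric class and every $t\ge1$,*
$$\frac{\mathcal M_t(\Theta)}{\mathcal M(\Theta)}\le C\Big\{1+\frac1t\Big(\frac rk\Big)^{1/4}\Big\}.$$

*(ii) For all integers $1\le b\le r\le n$, there are a design with $p=r$ and a box $\Theta$ such that $b/4\le k\le2b$ and*
$$\frac{\mathcal M_{\rm MS}(\Theta)}{\mathcal M(\Theta)}\ge c\Big(\frac rk\Big)^{1/4}.$$

*(iii) Over all designs of rank $r$ and all solid orthosymmetric classes,*
$$\sup_{X,\Theta}\frac{\mathcal M_{\rm MS}(\Theta)}{\mathcal M_{\rm MA}(\Theta)}\asymp r^{1/4}.$$

Part (i) is a counterpart, for arbitrary designs and actual estimators, of the orthogonal $1+1/(t+1)$ oracle bound of Cui and Yang (2026). The collections in part (i) are nested. This is consistent with their factor-two bound, which concerns a chain fixed in advance. A chain that depends on the data can improve on every selection rule by an unbounded factor.

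**Example 1 (Equicorrelated predictors).** For $L\ge1$, let
$$X^TX=I_q+\frac{L-1}{q}\mathbf 1\mathbf 1^T,\qquad \beta^0=q^{-1/2}\mathbf 1,\qquad\Theta=B(\beta^0).$$
The minimax risk lies between $1/4$ and $2$, and one data-driven average has risk at most $6$ throughout $\Theta$. If $q\ge7^4$ and $L\ge q^{1/4}$, then at $\beta^0$,
$$E\min_S\|P_SY-\mu\|^2\ge q^{1/4}/45.\tag{3}$$
For large $q$, this includes every fixed positive correlation. The bound applies even to a selection rule that knows $\mu$. Small models miss part of the common factor, and large models fit too much idiosyncratic noise.

### 4.3 The fixed-weight oracles

**Theorem 4.3 (Inefficiency of the oracles).** *For every design, every solid orthosymmetric class and every $1\le t\le\infty$,*
$$\frac{\sup_{\beta\in\Theta}R_t^*(\beta)}{\mathcal M(\Theta)}\le C\Big\{\Big(\frac rk\Big)^{1/3}+\Big(\frac r{kt}\Big)^{1/2}\Big\}.$$
*For every $t$ and all integers $1\le b\le r\le n$, there are a design with $p=r$ and a box with $b/4\le k\le2b$ for which the reverse inequality holds, with $c$ in place of $C$.*

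In the worst case, therefore, of the order of $(r/k)^{1/3}$ fixed candidates are necessary and sufficient to match the guarantee of the all-subset oracle.

**Example 1 (continued).** Take $L=q^{1/3}$, which describes a weak factor. Then $R_\infty^*(\beta^0)\ge q^{1/3}/4$, while a data-driven average has risk at most $6$. A procedure whose risk is asymptotically equivalent to that of the all-subset oracle can thus miss the minimax rate by a polynomial factor.

## 5 Constructing the candidates from data

The projection in Theorem 4.1 involves $2^p$ fits. A cheaper construction starts from a pilot coefficient vector $\tilde\beta$ and computes the least-squares fit $\hat\mu_{\rm G}$ over $\tilde\beta+B(\tilde\beta)$. This is a version of the nonnegative garrote (Breiman, 1995), with multipliers in $[0,2]$. Algorithm 1 then returns the candidates and their weights. The total cost is one convex quadratic program and at most $p$ least-squares fits.

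**Proposition 3 (A computable average).** *Let $\Theta$ be solid orthosymmetric. Let $\tilde\beta$ take values in $\Theta$, and let $\mathcal I$ be the mutual information between $\tilde\beta$ and $\epsilon$. Then $\hat\mu_{\rm G}\in\mathcal N(Y)$ and*
$$R(\hat\mu_{\rm G},\beta)^{1/2}\le R(X\tilde\beta,\beta)^{1/2}+(2k)^{1/2}+(2\mathcal I)^{1/2}.$$

The last term vanishes for a pilot computed from an independent sample. It is $O(k^{1/2})$ for a full-sample pilot with $e^{O(k)}$ possible values.

One might hope for a single pilot that serves all classes. Under orthogonality, thresholding has risk at most $C\log(ep)\{1+m(\beta)\}$ for every $\beta$ (Donoho et al., 1990; Donoho and Johnstone, 1994). For general designs, no power of $\log p$ suffices.

**Proposition 4 (A limit to adaptation).** *For infinitely many $p$, there are a design and finitely many boxes, each of minimax risk at most $2$, whose union has minimax risk at least*
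$$\tfrac18\,2^{\sqrt{\log_2p}/2}.$$

This obstruction applies to all estimators. By (2), averaging inherits whatever adaptation over solid orthosymmetric classes is possible.

## 6 Conclusion and discussion

On solid orthosymmetric classes, averages of subset regressions are as accurate as arbitrary estimators, up to a constant that does not depend on the design. Selection can lose the fourth root of the rank, and never more. The customary oracles can lose more than either data-driven method, so they are unreliable guides when predictors are correlated.

Several questions remain. We do not claim that the constant three is optimal. Theorem 4.2(i) is sharp for $t=1$, but far fewer than $(r/k)^{1/4}$ models may suffice for a constant factor. Our results assume Gaussian errors and do not limit the dimension of individual candidates. Finally, the procedures rely on a good pilot, and we do not know whether a criterion of Mallows or cross-validation type can replace it.

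## Supplementary Material

### S.1 Proof of Proposition 1

(i) Put $\rho_j=x_j^T(Y-X\theta)$, and suppose that $\Delta=P_SY-X\theta=X\delta$ is nonzero. For $j\in S$ we have $\rho_j=x_j^T\Delta$, so
$$\sum_{j\in S}\delta_j\rho_j=\|\Delta\|^2>0.$$
Hence $\delta_j\rho_j>0$ for some $j\in S$. By (1), $\delta_j\theta_j>0$ for this $j$, so the value $s$ in step 2 exists.

The vector $\theta'=\theta-s\delta$ has strictly smaller support, and its nonzero coordinates keep their signs. For $j\in S$,
$$x_j^T(Y-X\theta')=(1+s)\rho_j.$$
Thus $\theta'$ satisfies (1). Moreover,
$$X\theta=\frac s{1+s}P_SY+\frac1{1+s}X\theta'.$$
Induction on the size of the support proves (i).

(ii) Let $\nu=\sum_iw_iP_{S_i}Y$, with $\varnothing=S_0\subseteq S_1\subseteq\cdots$. For $i\ge1$, put $\Delta_i=(P_{S_i}-P_{S_{i-1}})Y$ and $\lambda_i=\sum_{l\ge i}w_l$. The $\Delta_i$ are orthogonal, the $\lambda_i$ are nonincreasing, and
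$$\nu=\sum_i\lambda_i\Delta_i,\qquad\langle\nu,Y-\nu\rangle=\sum_i\lambda_i(1-\lambda_i)\|\Delta_i\|^2.$$

Write $\lambda_i=\sin^2\phi_i$ with $\phi_i\in[0,\pi/2]$. Round $\phi_i$ to the nearest multiple $\bar\phi_i$ of $\pi/(2t)$, breaking ties downward. Set $\bar\lambda_i=\sin^2\bar\phi_i$ and $\bar\nu=\sum_i\bar\lambda_i\Delta_i$.

Let $a_l=\sin^2\{l\pi/(2t)\}$, and let $i(l)$ be the number of indices with $\bar\lambda_i\ge a_l$. Then
$$\bar\nu=\sum_{l=1}^t(a_l-a_{l-1})P_{S_{i(l)}}Y\in\mathcal N_t(Y).$$
Since $|\phi_i-\bar\phi_i|\le\min\{\pi/(4t),\phi_i,\pi/2-\phi_i\}$,
$$\sin(\phi_i+\bar\phi_i)\le\sin2\phi_i+\min(\sin\phi_i,\cos\phi_i)\le2\sin2\phi_i.$$
Therefore
$$|\lambda_i-\bar\lambda_i|=|\sin(\phi_i-\bar\phi_i)|\sin(\phi_i+\bar\phi_i)\le\frac\pi t\{\lambda_i(1-\lambda_i)\}^{1/2},$$
which proves (ii). ∎

### S.2 Proofs of Proposition 2, Theorem 4.1 and Proposition 3

The following lemma is a consequence of Corollary 1.3 of Klartag and Ordentlich (2024). We include a direct proof.

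**Lemma S.1.** *If $u:\mathbb R^n\to XB(\beta)$ is odd and $a$-Lipschitz, and $\zeta\sim N(0,I_n)$, then $E\|u(\zeta)\|^2\le(1+a^2)m(\beta)$.*

*Proof.* Use $U=u(\zeta)$, independent of $\epsilon$, as a prior for $\mu$. The posterior mean $\delta=\delta(U+\epsilon)$ is bounded and centered. Let $\bar\delta(v)=E\delta(v+\epsilon)$. By Bessel's inequality, each coordinate satisfies
$$\|\nabla\bar\delta_i(v)\|^2=\|E\{\epsilon\,\delta_i(v+\epsilon)\}\|^2\le\operatorname{Var}\delta_i(v+\epsilon).$$
The Gaussian Poincaré inequality, applied to each $\bar\delta_i\circ u$, gives
$$E\|\bar\delta(U)\|^2\le a^2\{E\|\delta\|^2-E\|\bar\delta(U)\|^2\}.$$
Also $E\|\delta\|^2=E\langle\delta,U\rangle=E\langle\bar\delta(U),U\rangle$. The Cauchy–Schwarz inequality now yields
$$E\|\delta\|^2\le\frac{a^2}{1+a^2}E\|U\|^2.$$
The Bayes risk $E\|U\|^2-E\|\delta\|^2$ is thus at least $E\|U\|^2/(1+a^2)$. It is at most $m(\beta)$. ∎

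*Proof of Proposition 2.* Each side of $\beta+B(\beta)$ contains zero, so Proposition 1(i) gives the membership. The set $XB(\beta)$ is convex and symmetric, so $z_\beta$ is odd and 1-Lipschitz. Apply Lemma S.1. ∎

*Proof of Theorem 4.1.* Put $e=\hat\mu-\mu$, $v=\tilde\mu-\mu$ and $z=z_\beta(\epsilon)$. Since $\mu+z\in\mathcal K(Y)$, the projection satisfies $\langle v-e,z-e\rangle\le0$. Hence
$$2\|e\|^2\le2\langle e,v+z\rangle-2\langle v,z\rangle\le\|e\|^2+\|v\|^2+\|z\|^2.$$
Proposition 2 gives (2), and the factor three follows.

For a closed set $\mathcal A$, a point $\hat\mu$ of $\mathcal A$ nearest to $\tilde\mu$ satisfies
$$\|\hat\mu-\mu\|\le2\|\tilde\mu-\mu\|+\operatorname{dist}(\mu,\mathcal A).\tag{4}$$
The sets $\mathcal N(Y)$ and $\mathcal N_t(Y)$ are finite unions of simplices, so such a point can be chosen measurably. Taking $\mathcal A=\mathcal N(Y)$ gives the factor $(2+\sqrt2)^2<12$. ∎

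*Proof of Proposition 3.* Membership follows from Proposition 1(i). With $\Delta=\mu-X\tilde\beta$, the error is $z_{\tilde\beta}(\epsilon+\Delta)-\Delta$. The map $x\mapsto x-z_{\tilde\beta}(x)$ is 1-Lipschitz, so the error has norm at most $\|\Delta\|+\|z_{\tilde\beta}(\epsilon)\|$.

By Talagrand (1996), the squared quadratic Wasserstein distance from any law to $N(0,I_n)$ is at most twice its Kullback–Leibler divergence from $N(0,I_n)$. Apply this to the conditional law of $\epsilon$ given $\tilde\beta$. We obtain a standard normal $\zeta$, independent of $\tilde\beta$, with $E\|\epsilon-\zeta\|^2\le2\mathcal I$. Now use
$$\|z_{\tilde\beta}(\epsilon)\|\le\|z_{\tilde\beta}(\zeta)\|+\|\epsilon-\zeta\|,$$
together with Proposition 2 and Minkowski's inequality. ∎

### S.3 A factorization of the mean

The upper bounds in Theorems 4.2 and 4.3 use an auxiliary lemma. It is related to the bounds of Juditsky and Nemirovski (2018) for linear estimators. The weights in its proof are a regularized form of those of Lewis (1978).

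In Sections S.3–S.5 we discard the predictors with $\beta_jx_j=0$. If none remain, then $\mu=0$ and there is nothing to prove.

**Lemma S.2.** *There are numbers $\gamma_j>0$ such that the matrix $W$ with columns $W_j=\beta_jx_j/\gamma_j$ has the following properties:*

- *$\mu=W\gamma$ and $\|\gamma\|^2\le72\,m(\beta)$.*
- *At most $72\,m(\beta)$ eigenvalues of $WW^T$ exceed one.*

*Proof.* Let $\psi(a)=\log a+1/a-1$ for $a\ge1$, and $\psi(a)=0$ otherwise. This function is continuously differentiable. For $a\ge0$, put $f(a)=a\psi'(a)$, which equals $1-1/a$ for $a\ge1$ and zero otherwise.

For positive $d_j$, let $V$ have columns $V_j=\beta_jx_j/\sqrt{d_j}$. The function
$$\sum_jd_j+\operatorname{tr}\psi(VV^T)$$
diverges if any $d_j$ tends to zero or infinity, so it has a minimizer. Fix one, and put $F=f(V^TV)$ and $\Gamma=f(VV^T)$. Stationarity gives
$$d_j=V_j^T\psi'(VV^T)V_j=F_{jj},\qquad \kappa:=\sum_jd_j=\operatorname{tr}\Gamma.$$
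At most $2\kappa$ eigenvalues of $VV^T$ exceed two. With $\gamma_j=(2d_j)^{1/2}$, it therefore suffices to prove that $\kappa\le36\,m(\beta)$.

*A Lipschitz map.* For $x\in\mathbb R^n$, let $\alpha(x)$ minimize $\|x-V\alpha\|^2+\|\alpha\|^2$ subject to $\alpha_j^2\le d_j$ for all $j$. Put $z(x)=V\alpha(x)\in XB(\beta)$. The pair $(z,\alpha)$ is the projection of $(x,0)$ onto a symmetric convex set. Hence $z$ is odd and 1-Lipschitz, and
$$\|\alpha\|^2\le\langle x-z,z\rangle\le\|x\|^2/4.$$
In particular, the set $D=\{j:\alpha_j^2=d_j\}$ of active constraints satisfies
$$\sum_{j\in D}d_j\le\|x\|^2/4.\tag{5}$$

*Its derivative.* Put $K=(I+V^TV)^{-1}$ and $T=D^c$. Where $D$ and the signs of $\alpha_D$ are fixed, $z$ coincides with an affine map with linear part
$$J=V_T(I+V_T^TV_T)^{-1}V_T^T=V\{K-K_{\cdot D}(K_{DD})^{-1}K_{D\cdot}\}V^T.$$
The second equality is the block inversion formula. For $a\ge0$,
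$$\frac{af(a)}{1+a}\ge\frac{f(a)}2,\qquad\frac1{1+a}\ge\frac{1-f(a)}2,\qquad\frac{af(a)}{(1+a)^2}\le f(a)\{1-f(a)\}.$$
These scalar inequalities imply, respectively,
$$\operatorname{tr}(\Gamma VKV^T)\ge\kappa/2,\qquad K\succeq(I-F)/2\succ0,\qquad KV^T\Gamma VK\preceq F-F^2.$$
Since $(F^2)_{DD}\succeq(F_{DD})^2$, it follows that
$$\operatorname{tr}(\Gamma J)\ge\frac\kappa2-2\operatorname{tr}\big[(I-F_{DD})^{-1}\{F_{DD}-(F_{DD})^2\}\big]=\frac\kappa2-2\sum_{j\in D}d_j.$$
By (5), $\operatorname{tr}(\Gamma J)\ge(\kappa-\|x\|^2)/2$.

*The prior.* Let $\zeta\sim N(0,I_n)$, $x=\Gamma^{1/2}\zeta/\sqrt3$ and $u(\zeta)=z(x)$. The map $u$ is odd and $3^{-1/2}$-Lipschitz, with derivative $J\Gamma^{1/2}/\sqrt3$ almost everywhere. Since $E\|x\|^2=\kappa/3$, Gaussian integration by parts gives
$$E\langle x,u\rangle=\tfrac13E\operatorname{tr}(\Gamma J)\ge\kappa/9.$$
By Cauchy–Schwarz, $E\|u\|^2\ge\kappa/27$. Lemma S.1 yields $\kappa/27\le4m(\beta)/3$, as required. ∎

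For the next two sections, fix $\beta\in\Theta$, take $W$ and $\gamma$ from Lemma S.2, and put $h=72k$. Two cases are immediate:

- If $h\ge r$, the full model has risk $r\le h$.
- If $h<1$, no eigenvalue of $WW^T$ exceeds one, and the empty model has risk $\|\mu\|^2\le h$.

Both upper bounds hold in these cases, so we assume that $1\le h<r$.

### S.4 Proof of Theorem 4.2(i)

By (4), it suffices to show that
$$E\operatorname{dist}^2\{\mu,\mathcal N_t(Y)\}\le C(h+h^{3/4}r^{1/4}/t).\tag{6}$$
The idea is to rewrite $\mu$ approximately in terms of predictors that have a small inner product with the realized noise.

Let $\Pi$ project onto the eigenvectors of $WW^T$ with eigenvalues above one. Its rank is at most $h$, and $(I-\Pi)W$ has operator norm at most one. Put
$$\epsilon'=(I-\Pi)\epsilon,\qquad g=W^T\epsilon',\qquad\mathcal U=\operatorname{range}(W^T\Pi).$$
Then $\dim\mathcal U\le h$, and $g$ is a 1-Lipschitz function of $\epsilon$. The variances $\varsigma_j^2=Eg_j^2$ sum to at most $r$.

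With $\tau=t^{-2}$, define
$$\varphi(\alpha)=\|\alpha\|^2+2\sum_j\max(-\alpha_jg_j,\ \tau\alpha_jg_j),\qquad\Psi=\min_{\alpha\in\gamma+\mathcal U^\perp}\varphi(\alpha).$$

**Step 1: a nested average with loss controlled by $\Psi$.** Let $\alpha$ attain $\Psi$. Then $\Pi W(\gamma-\alpha)=0$, so
$$\|\mu-W\alpha\|^2\le\|\gamma-\alpha\|^2\le2h+2\Psi.$$
Write $Y-W\alpha=\epsilon'+\Delta$, where $\Delta=\Pi\epsilon+\mu-W\alpha$.

Let $e$ be the projection of $Y-W\alpha$ onto
$$\mathcal Z=\Big\{\sum_js_j\alpha_jW_j:\ -1\le s_j\le\tau\Big\}.$$
Set $\nu=W\alpha+e$ and $y=Y-\nu=\epsilon'+\Delta-e$. The vector $\nu$ is the least-squares fit over a product of intervals that contain zero. Hence $\nu\in\mathcal N(Y)$, and $\langle\nu,y\rangle\ge0$ by (1).

Both $0$ and $\tau W\alpha$ belong to $\mathcal Z$. The projection inequality gives $\langle e,y\rangle\ge0$ and $\tau\langle W\alpha,y\rangle\le\langle e,y\rangle$. Also $2\langle e,\epsilon'\rangle\le\Psi$, by the definitions of $\mathcal Z$ and $\varphi$. Consequently,
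$$\tau\langle\nu,y\rangle\le2\langle e,y\rangle=2\langle e,\epsilon'\rangle+2\langle e,\Delta\rangle-2\|e\|^2\le\Psi+\|\Delta\|^2-\|e\|^2.$$
Thus $\|e\|^2$ and $t^{-2}\langle\nu,Y-\nu\rangle$ are both at most $\Psi+\|\Delta\|^2$. Proposition 1(ii) and the triangle inequality give
$$\operatorname{dist}^2\{\mu,\mathcal N_t(Y)\}\le C(\Psi+h+\|\Pi\epsilon\|^2).\tag{7}$$
Since $E\|\Pi\epsilon\|^2\le h$, it remains to bound $E\Psi$. If $\mathcal U=\{0\}$, then $\Psi=0$, so assume otherwise.

**Step 2: the dual problem.** Let $I_j$ be the interval with endpoints $-g_j$ and $\tau g_j$. Let $G(u)$ be the Euclidean distance from $u$ to $\prod_jI_j$. Coordinatewise minimization gives
$$\min_a\{\varphi(a)-2\langle u,a\rangle\}=-G(u)^2.\tag{8}$$
Since $\varphi$ is finite and convex and the constraint is affine, Lagrange duality yields
$$\Psi=\sup_{u\in\mathcal U}\{2\langle u,\gamma\rangle-G(u)^2\}.\tag{9}$$

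Let $\eta=\min\{1,t(h/r)^{1/4}\}$. The event $A_j=\{0\le g_j\le\eta\varsigma_j\}$ has probability at least $\eta/5$. The random vector with coordinates $a_j=\gamma_j1_{A_j}/P(A_j)$ has mean $\gamma$, and
$$E\varphi(a)\le\frac{5h}\eta+2\tau\eta\sum_j\gamma_j\varsigma_j\le\frac{5h}\eta+2\tau\eta\sqrt{hr}\le Q,$$
where $Q=5h+7h^{3/4}r^{1/4}/t$. Put $\bar G(u)=\{EG(u)^2\}^{1/2}$. Evaluating (8) at this vector and taking expectations gives
$$2\langle u,\gamma\rangle\le\bar G(u)^2+Q\qquad\text{for every fixed }u.\tag{10}$$

**Step 3: uniformity over $\mathcal U$.** The functions $G$ and $\bar G$ are convex, and $\|u\|-\|g\|\le G(u)\le\|u\|$. The function $\bar G$ is even, because $g$ is symmetric. Hence, for $s>0$, the set
$$\mathcal B=\{u\in\mathcal U:\bar G(u)\le s\}$$
is the unit ball of a norm on $\mathcal U$, and $\bar G=s$ on its boundary. Choose a $1/4$-net $\mathcal V$ of this boundary, in that norm, with $|\mathcal V|\le9^h$. Comparing support functions shows that $\tfrac34\mathcal B\subseteq\operatorname{conv}\mathcal V$.

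For fixed $u$, $G(u)$ is a 1-Lipschitz function of $\epsilon$. The Poincaré inequality gives $|EG(u)-\bar G(u)|\le1$. For $s\ge12$, Gaussian concentration therefore shows that
$$|G(v)-s|\le s/6\qquad\text{for all }v\in\mathcal V,$$
except on an event of probability at most $2\cdot9^he^{-s^2/288}$.

Suppose that these inequalities hold and that $s^2\ge Q$. Take $u$ on the boundary of $\mathcal B$, and a nearest $v\in\mathcal V$. Then $v$ is the midpoint of $2u$ and $2(v-u)$, and $2(v-u)\in\operatorname{conv}\mathcal V$. By convexity,
$$G(2u)\ge2\cdot\frac{5s}6-\frac{7s}6=\frac s2.$$
Since $G(0)=0$, it follows that $G(\lambda u)\ge\lambda s/4$ for $\lambda\ge2$. By (10), $2\langle\lambda u,\gamma\rangle\le2\lambda s^2$ for $\lambda\ge0$. Formula (9) now gives
$$\Psi\le\max\Big\{4s^2,\ \sup_{\lambda\ge2}\Big(2\lambda-\frac{\lambda^2}{16}\Big)s^2\Big\}=16s^2.$$

We have shown that $P(\Psi>16s^2)\le2\cdot9^he^{-s^2/288}$ whenever $s^2\ge\max(Q,144)$. Integration gives $E\Psi\le C(Q+h)$. Together with (7), this proves (6). ∎

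### S.5 Proof of the upper bound in Theorem 4.3

For $\lambda>0$, put $V=\sqrt\lambda\,W$. Draw $S$ with probability proportional to $\det(V_S^TV_S)$, where the empty determinant is one. These are the weights of Leamer and Chamberlain (1976). They satisfy
$$E(I-P_S)=(I+VV^T)^{-1}.\tag{11}$$
To verify this, append a column $u$ to $V$ in the identity $\det(I+VV^T)=\sum_S\det(V_S^TV_S)$. The left side is multiplied by $1+u^T(I+VV^T)^{-1}u$. The term indexed by $S$ is multiplied by $1+\|(I-P_S)u\|^2$. Comparing the two sides proves (11).

Put $H=EP_S$. By Lemma S.2 and (11),
$$E\|(I-P_S)\mu\|^2\le h/\lambda,\qquad\operatorname{tr}H\le h+\lambda r,\qquad\operatorname{tr}H^2\le h+\lambda^2r.$$
Following Maurey's sampling argument, let $\bar P$ be the mean of $t$ independent copies of $P_S$. For $t=\infty$, take $\bar P=H$. The expected squared bias of $\bar PY$ is at most $h/\lambda$ by convexity, and
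$$E\operatorname{tr}\bar P^2\le\operatorname{tr}H^2+t^{-1}\operatorname{tr}H.$$
Some realization of $\bar P$ therefore shows that
$$R_t^*(\beta)\le h/\lambda+2h+\lambda^2r+\lambda r/t.$$
With $\lambda=\min\{(h/r)^{1/3},(ht/r)^{1/2}\}$, the right side is at most $5h/\lambda$. ∎

### S.6 Example 1 and the lower bounds

All the risks depend on the design only through its Gram matrix. In Example 1 we may thus take
$$X=\{I_q+(L-1)\mathbf 1\mathbf 1^T/q\}^{1/2}.$$
Then $Xa=a$ whenever $a\perp\mathbf 1$, and $\mu=X\beta^0$ has squared norm $L$.

For $|S|=s$, inverting the Gram matrix of $S$ gives
$$\mu^TP_S\mu=L\,\omega(s),\qquad\omega(s)=\frac{Ls}{q+(L-1)s}\le\min\{1,Ls/q\}.\tag{12}$$

**Selection.** Put $\Lambda=q^{1/4}$, and suppose that $7\le\Lambda\le L$. The loss of model $S$ is
$$L\{1-\omega(s)\}+\|P_S\epsilon\|^2.$$
If $s\le q/\Lambda$, the first term is at least $(L/2)/(1+L/\Lambda)\ge\Lambda/4$.

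Suppose instead that $s>q/\Lambda$. The model contains every vector supported on $S$ whose coordinates sum to zero. Hence
$$\|P_S\epsilon\|^2\ge\sum_{j\in S}(\epsilon_j-\bar\epsilon_S)^2,$$
where $\bar\epsilon_S$ is the mean over $S$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-2e^{-2}$ the empirical distribution function of the $\epsilon_j$ is uniformly within $q^{-1/2}$ of the normal one. On this event, every interval of length $1/(2\Lambda)$ contains at most
$$q\,(0.2/\Lambda+2/\Lambda^2)\le q/(2\Lambda)$$
of the $\epsilon_j$. So at least $q/(2\Lambda)$ indices in $S$ satisfy $|\epsilon_j-\bar\epsilon_S|\ge1/(4\Lambda)$.

On this event, every model therefore has loss at least $q/(32\Lambda^3)=\Lambda/32$. Since $(1-2e^{-2})/32>1/45$, this proves (3).

**Fixed weights.** Let $w$ have at most $t$ nonzero entries. Put $P=P(w)$ and $\bar\omega=\sum_Sw_S\,\omega(|S|)$. Projecting the bias onto $\mu$ gives
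$$\|(I-P)\mu\|^2\ge L(1-\bar\omega)^2.$$
If $\bar\omega\le1/2$, the risk is thus at least $L/4$. Otherwise (12) implies
$$\sum_Sw_S|S|\ge\frac q{2L},\qquad\sum_Sw_S|S|^{1/2}\ge\frac12\Big(\frac qL\Big)^{1/2}.$$
Using Cauchy–Schwarz and $\operatorname{tr}(P_SP_{S'})\ge0$, we obtain
$$\operatorname{tr}P^2\ge\frac{(\operatorname{tr}P)^2}q\ge\frac q{4L^2},\qquad\operatorname{tr}P^2\ge\sum_Sw_S^2|S|\ge\frac q{4Lt}.$$
For $L=\max\{q^{1/3},(q/t)^{1/2}\}$, one of these two bounds equals $L/4$. Hence
$$R_t^*(\beta^0)\ge\tfrac14\max\{q^{1/3},(q/t)^{1/2}\}.\tag{13}$$

**Several blocks.** Take $b$ mutually orthogonal copies of Example 1, with $q=\lfloor r/b\rfloor$. Add $r-bq$ further orthogonal predictors whose coefficients are zero. Let $\Theta$ be the resulting box, and let $u_1,\dots,u_b$ be the unit vectors along the copies of $X\beta^0$.

Projection onto the span of the $u_i$ has variance $b$ and squared bias at most $b$ on $\Theta$. Hence $k\le2b$. Next, apply Lemma S.1 to $\sum_i\max\{-1,\min(1,\zeta_i)\}u_i$. Since $E\min(\zeta_1^2,1)>1/2$, this gives $k\ge b/4$.

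Every $P_S$ is block diagonal, so losses add over the blocks. An average of $t$ models induces an average of at most $t$ models in each block. Summing (13) over the blocks proves the lower bound in Theorem 4.3. Summing (3), with $L=q^{1/4}$, proves Theorem 4.2(ii) when $q\ge7^4$. For smaller $q$, that claim follows from $\mathcal M_{\rm MS}\ge\mathcal M$.

For Theorem 4.2(iii), the lower bound follows from Theorem 4.1 and part (ii) with $b=1$. The upper bound follows from part (i) when $k\ge1/72$. When $k<1/72$, the empty model has risk at most $72k$ on $\Theta$, by Section S.3. ∎

### S.7 Proof of Proposition 4

The construction uses restrictions of low-degree polynomials to lines, as in the local decoding of Reed–Muller codes.

Let $d\ge2$ and $q=2^d$. Index the rows of the design by $\mathbb F_q^d\times\mathbb F_q$. For each affine line in $\mathbb F_q^d$, and each function on it that is the restriction of a multilinear polynomial, include the indicator of the graph of that function as a column.

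There are $N\le q^{2d}$ lines, and each restriction is a univariate polynomial of degree at most $d$. Hence
$$p\le q^{3d+1}\le2^{4d^2},\qquad\text{so that}\qquad q\ge2^{\sqrt{\log_2p}/2}.$$

For a multilinear polynomial $f$, let $\beta^f$ equal $q^{(d-1)/2}/N$ on the $N$ columns obtained by restricting $f$, and zero elsewhere. Each point lies on $Nq^{1-d}$ lines. Thus $\mu_f=X\beta^f$ is $q^{(1-d)/2}$ times the indicator of the graph of $f$, and $\|\mu_f\|^2=q$.

**Each box is easy.** Let $V$ have the $N$ nonzero columns $\beta_j^fx_j$. It vanishes outside the graph of $f$. Two distinct points lie on exactly one line, so on that graph
$$VV^T=\frac{q^{d-1}}{N^2}\{(Nq^{1-d}-1)I+\mathbf 1\mathbf 1^T\}.$$
After $\mu_f$ is projected out, $V$ has squared operator norm at most $1/N$. Every point of $XB(\beta^f)=V[-1,1]^N$ is therefore within distance one of the line spanned by $\mu_f$. Projection onto this line shows that $m(\beta^f)\le2$.

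**The union is hard.** There are $q^{2^d}=q^q$ multilinear polynomials. By the Schwartz–Zippel lemma, two distinct ones agree on at most a fraction $d/q\le1/2$ of the points. Hence $\|\mu_f-\mu_{f'}\|^2\ge q$.

Each $N(\mu_f,I)$ has Kullback–Leibler divergence $q/2$ from $N(0,I)$. By Fano's inequality, any rule for identifying $f$ has average error probability at least
$$1-\frac{q/2+\log2}{q\log q}\ge\frac12.$$
The union of the boxes $B(\beta^f)$ therefore has minimax risk at least $q/8$. ∎
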